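\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\U}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{Codebooks from bent families $\Z_{2p}^2\to\Z_{2p}$ have bounded redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bent family is a set of functions $\Z_Q^2\to\Z_Q$ whose pairwise differences are generalised bent. A family of size $M$ gives a codebook with $(M+1)Q^2$ codewords of length $Q^2$ and maximum correlation $1/Q$. Wang, Yan, Wu and Zhao constructed families whose size is the least prime factor of $Q$. We prove that for $Q=2p$, with $p$ prime, their result can be improved by at most an absolute constant factor: if $p$ is sufficiently large, every bent family has fewer than $3\cdot10^5$ members. The general upper bound is $4p^2$. Hence the codebooks of bent families over $\Z_{2p}$ stay a constant factor above the Welch bound. For functions with $f(-y)=f(y)$ and primes $p\ge11$, the largest family has exactly two members.

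{\bf Keywords}: codebook, Welch bound, generalised bent function, mutually unbiased bases.
\end{abstract}

\section{Introduction}

An $(N,K)$ codebook $\cC$ consists of $N$ unit vectors in $\mathbb C^K$. Its redundancy is $N/K$, and $I_{\max}(\cC)$ is the largest modulus of an inner product of two of its vectors. For $N>K$, Welch \cite{Welch} showed that
\[
I_{\max}(\cC)\ge I_W=\sqrt{\frac{N-K}{(N-1)K}}.
\]
A sequence of codebooks is asymptotically optimal if $I_{\max}/I_W\to1$.

Bent functions are a standard source of good codebooks; see \cite{QMT,Kantor,WWFY,HXHJ} for recent work. Let $\xi$ be a primitive $Q$-th root of unity. Following \cite{KSW}, a function $f:\Z_Q^2\to\Z_Q$ is \emph{generalised bent}, or simply bent, if $|\sum_y\xi^{f(y)-b\cdot y}|=Q$ for every $b\in\Z_Q^2$. We call a nonempty set $\cB$ of functions $\Z_Q^2\to\Z_Q$ a \emph{bent family} if any two distinct members have a bent difference, and we write $M(Q)$ for the largest size of such a family. By Parseval's identity, $\cB$ is a bent family exactly when the vectors
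\[
\frac1Q\left(\xi^{f(y)+b\cdot y}\right)_{y\in\Z_Q^2}\qquad(f\in\cB,\ b\in\Z_Q^2)
\]
have all mutual inner products of modulus at most $1/Q$. Together with the standard basis they then form a $((|\cB|+1)Q^2,Q^2)$ codebook $\cC(\cB)$ with $I_{\max}=1/Q$, which is a union of mutually unbiased bases.

Let $p_{\min}$ be the least prime factor of $Q$. Up to a permutation of coordinates, the main construction of Wang, Yan, Wu and Zhao \cite[Theorem 3.1]{WYWZ} is $\cC(\cB)$ for $\cB=\{ay_2\pi(y_1):0\le a<p_{\min}\}$, where $\pi$ permutes $\Z_Q$. It is asymptotically optimal as $p_{\min}\to\infty$, but for even $Q$ it has only $3Q^2$ codewords. One may hope that better bent functions would give asymptotic optimality whenever $Q\to\infty$. The parameters and the alphabet allow this. Wocjan and Beth \cite{WB} obtain $k+2$ mutually unbiased bases of $\mathbb C^{Q^2}$ from $k$ orthogonal Latin squares of order $Q$. These bases can be written over the same alphabet, and one can take $k\to\infty$ with $Q$ \cite{CES}.

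To our knowledge, the only earlier upper bound for arbitrary bent families over $\Z_{2p}$ is $M(Q)\le Q^2$, which comes from the general bound on mutually unbiased bases \cite{WF}. Stronger bounds need additional structure. They are known for bases from nice error bases \cite{ACW} and for real bases \cite{BSTW}. For even $Q$, a family of functions $y_2\Omega(y_1)+\Theta(y_1)$ has at most two members, because $\Z_Q$ has no complete mapping \cite{Paige}. Families on cyclic groups are bounded in \cite{Perfect}, and one-variable bent functions do not exist for $Q\equiv2\pmod4$ \cite{YD}. Closest to our arithmetic setting are the nonexistence theorems of McFarland \cite{McF} for difference sets in abelian groups of order $4p^2$ and of Feng and Xiang \cite{FX} for abelian $(4p,p,4p,4)$ relative difference sets.

Our purpose is to show that the hope above fails for $Q=2p$ with $p$ prime. We prove that (1) $M(2p)<3\cdot10^5$ for all sufficiently large $p$, with no assumption on the form of the functions; (2) for $p\ge11$, the size obtained in \cite{WYWZ} is exactly optimal among functions with $f(-y)=f(y)$. We do not determine $M(2p)$ itself. As a complement, we deduce from known constructions that $M(Q)>p_{\min}$ whenever $Q\not\equiv\pm2\pmod{12}$. Table~\ref{tab} compares these statements.

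\begin{table}[ht]
\caption{\small Bounds on the size of bent families}\label{tab}
\centering
\begin{tabular}{|l|l|l|}
\hline
References & Bound & Constraints\\ \hline
\cite{WYWZ} & $M(Q)\ge p_{\min}$ & $Q>1$\\ \hline
\cite{WF} & $M(Q)\le Q^2$ & $Q>1$\\ \hline
\cite{Paige} & $|\cB|\le2$ & $Q$ even, functions $y_2\Omega(y_1)+\Theta(y_1)$\\ \hline
Theorem \ref{sym} & $|\cB|\le2$ & $Q=2p$, $p\ge11$ prime, $f(-y)=f(y)$ for $f\in\cB$\\ \hline
Theorem \ref{main} & $M(Q)<3\cdot10^5$ & $Q=2p$, $p$ a sufficiently large prime\\ \hline
Theorem \ref{other} & $M(Q)>p_{\min}$ & $Q>1$, $Q\not\equiv\pm2\pmod{12}$\\ \hline
\end{tabular}
\end{table}

Section 2 collects the tools. Section 3 describes a single bent function in terms of the root lattice $D_4$ and proves (2). Section 4 proves (1) and compares the codebooks with the Welch bound. Section 5 treats the other moduli, and Section 6 concludes.

\section{Preliminaries}

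Unless stated otherwise, $p\ge11$ is a prime and $\zeta$ is a primitive $p$-th root of unity. For integers $c_t$, the sum $\sum_{t\in\F_p}c_t\zeta^t$ vanishes only if all $c_t$ are equal. Hence it is divisible by $2$ in $\Z[\zeta]$ only if all $c_t$ have the same parity. The substitution $\zeta\mapsto1$ is a ring homomorphism $\Z[\zeta]\to\F_p$. Our first lemma is known in the theory of difference sets (compare \cite{Chan,FX}); we include a proof.

\begin{lem}\label{norm}
If $X\in\Z[\zeta]$ and $|X|=2p$, then $X=\pm2p\zeta^t$ for some $t$.
\end{lem}
\begin{proof}
The only prime ideal above $p$ is fixed by complex conjugation, so $p$ divides $X$. Write $X=pY(\zeta)$ with $Y\in\Z[T]/(T^p-1)$. Then $Y(1)^2\equiv4\pmod p$. After changing the sign of $X$ if necessary and adding a multiple of $\sum_tT^t$ to $Y$, we have $Y(1)=2$, and so $Y(T)Y(T^{-1})=4$. The squares of the coefficients of $Y$ sum to $4$. Thus either $Y=2T^t$, or $Y=T^t(T^a+T^b+T^c-1)$ with distinct nonzero $a,b,c\in\F_p$.

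In the second case the multisets $\{\pm a,\pm b,\pm c\}$ and $\{\pm(a-b),\pm(b-c),\pm(c-a)\}$ coincide. Therefore $a^2+b^2+c^2=2(ab+bc+ca)$ and, after relabelling, $c=\pm(a+b)$. The plus sign gives $4ab=0$. The minus sign gives $a^2+ab+b^2=0$, whence $a^3=b^3=c^3$ and $a^6=(a-b)^6=(-3ab)^3=-27a^6$. Both are impossible for $p\ge11$.
\end{proof}

\begin{lem}[Segre \cite{Segre}]\label{segre}
If no three points of the graph of $g:\F_p\to\F_p$ are collinear, then $g$ is a polynomial of degree two.
\end{lem}

This is Segre's theorem on ovals, applied to the graph together with the vertical point at infinity.

\begin{lem}[Weil, see {\cite[Theorem 5.41]{LN}}]\label{weil}
Let $\chi$ be the quadratic character of $\F_p$. If $q$ is a monic quartic polynomial that is not a square, then $|\sum_{c\in\F_p}\chi(q(c))|\le3\sqrt p$.
\end{lem}

The next lemma restates the invertibility of Vandermonde matrices. Here $0^0=1$.

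\begin{lem}\label{vdm}
If $n:\F_p\to\F_p$ is not identically zero and $\sum_tn(t)t^j=0$ for $0\le j\le J$, then $n$ is nonzero at $J+2$ or more points.
\end{lem}

Finally we recall the lattice $D_4$. Index the coordinates of $\mathbb R^4$ by $V=\F_2^2$, and let $\Lambda$ be the set of integer vectors with even coordinate sum. Its \emph{roots} are the vectors with two entries $\pm1$ and two entries $0$. The matrix $H=\frac12((-1)^{v\cdot w})_{v,w\in V}$ is symmetric and orthogonal. It preserves $\Lambda$, so it permutes the roots.

Let $\U_0$ consist of the standard basis vectors and their negatives. Let $\U_1$ and $\U_2$ consist of the vectors $\frac12(\pm1,\pm1,\pm1,\pm1)$ with an even and an odd number of minus signs respectively, and put $\U=\U_0\cup\U_1\cup\U_2$. The following facts are immediate.
\begin{itemize}
\item $H$ exchanges $\U_0$ and $\U_1$, and preserves $\U_2$.
\item Inner products are $0$ or $\pm1$ within a class $\U_i$, and $\pm\frac12$ between different classes.
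\item If $\psi,\psi'\in\U$ and $\ip\psi{\psi'}=\frac12$, then $\psi-\psi'\in\U$.
\item If $\psi\in\U$ and $\alpha$ is a root, then $\ip\psi\alpha\in\{0,\pm1\}$.
\end{itemize}

\section{The structure of generalised bent functions over $\Z_{2p}$}

This section deals with one function $f:\Z_{2p}^2\to\Z_{2p}$. Its \emph{weight} is the number of points at which it takes an odd value. The weight is additive modulo $2$, so among any three functions there are two whose difference has even weight. We therefore need to understand bent functions of even weight.

Write $\xi=-\zeta$ and identify $\Z_{2p}^2$ with $V\times\F_p^2$. For $x,a\in\F_p^2$ put
\[
F(x)=\left(\xi^{f(v,x)}\right)_{v\in V},\qquad
e(x)=\left((-1)^{f(v,x)}\right)_{v\in V},\qquad
\widehat F(a)=\frac1p\sum_xF(x)\zeta^{-a\cdot x}.
\]
Assume from now on that $f$ is bent. This means that all entries of $G(a)=H\widehat F(a)$ have modulus one. By Lemma~\ref{norm}, they have the form $\pm\zeta^t$.

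\begin{lem}\label{pair}
Each of the vectors $F(x)$ and $G(a)$ has the form $\alpha\zeta^{t_1}+\beta\zeta^{t_2}$, where $\alpha,\beta$ are roots with disjoint supports and possibly $t_1=t_2$.
\end{lem}
\begin{proof}
Both $2HF(x)$ and $pHF(x)=\sum_aG(a)\zeta^{a\cdot x}$ have entries in $\Z[\zeta]$, so $HF(x)$ does too. Hence the sum of the four entries $\pm\zeta^t$ of $F(x)$ is divisible by $2$. The multiplicities of the exponents $t\in\F_p$ therefore have the same parity. Some multiplicity is zero, so all are even. The same argument applies to $G(a)$.
\end{proof}

This already settles the symmetric case.

\begin{thm}\label{sym}
Let $p\ge11$ be prime. Every bent function $f:\Z_{2p}^2\to\Z_{2p}$ with $f(-y)=f(y)$ has odd weight. The largest bent family of functions with this symmetry has two members.
\end{thm}
\begin{proof}
Pairing $x$ with $-x$ gives $pG(0)=\sum_xHF(x)\equiv HF(0)\pmod2$. So $HF(0)=H\alpha\,\zeta^{t_1}+H\beta\,\zeta^{t_2}$ has no zero entry, and the roots $H\alpha,H\beta$ have disjoint supports. Then $He(0)=H\alpha+H\beta$ has no zero entry, which forces $e(0)\in2\U_2$. Thus $x=0$ contributes an odd number to the weight, and each pair $\pm x$ contributes an even number. A family therefore has at most two members, and $\{0,y_1y_2\}$ has two.
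\end{proof}

We return to a general bent function. If $F(x)=\alpha\zeta^{t_1}+\beta\zeta^{t_2}$ as in Lemma~\ref{pair}, put $D(x,t)=\alpha1_{t=t_1}+\beta1_{t=t_2}$. The vector $\widehat F(a)=HG(a)$ has an expression of the same kind with two orthogonal roots, and we define $D^*(a,t)$ from it in the same way. Thus
\[
F(x)=\sum_tD(x,t)\zeta^t,\qquad \widehat F(a)=\sum_tD^*(a,t)\zeta^t,\qquad e(x)=\sum_tD(x,t).
\]
Put $e^*(a)=\sum_tD^*(a,t)$. The vectors $e(x)$ and $He^*(a)$ have entries $\pm1$, so
\[
e(x)/2\in\U_1\cup\U_2,\qquad e^*(a)/2\in\U_0\cup\U_2.
\]
Let $\bar e$ and $\bar e^*$ be the averages of $e$ and $e^*$ over $\F_p^2$. We will see that even weight forces these averages far apart.

\begin{lem}\label{dir}
Suppose that $f$ has even weight. Then all entries of $H(\bar e-\bar e^*)$ are odd integers. After an invertible linear change of the variable $x$, the vector $e(x)$ depends only on $x_1$ and $e^*(a)$ depends only on $a_2$.
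\end{lem}
\begin{proof}
For $d\ne0$ in $\F_p^2$, the definition of $\widehat F$ gives
\begin{equation}\label{poisson}
\sum_{r\in\F_p}F(x+rd)\zeta^{-cr}=\sum_{a:\,a\cdot d=c}\widehat F(a)\zeta^{a\cdot x}.
\end{equation}
Substitute $\zeta\mapsto1$. The sums of $e$ over the lines of direction $d$ and the sums of $e^*$ over the lines $a\cdot d=c$ are then all congruent modulo $p$ to one vector $c_d\in\F_p^4$.

Put $m=p\bar e$ and $m^*=p\bar e^*$, and fix $v\in V$. The sums of $e_v$ over the lines of direction $d$ are odd, congruent modulo $p$, and lie in $[-p,p]$. So either they all equal $m_v$, or $e_v$ is constant on each of these lines but not on the plane. Let $V_d$ be the set of $v$ for which the second alternative holds. The sets $V_d$ for different directions are disjoint; in particular, each $m_v$ is an odd integer. If $v\in V_d$, then $(c_d)_v=0$ and $0<|m_v|<p$. If $v$ lies in no $V_d$, then all nontrivial Fourier coefficients of $e_v$ vanish, and $e_v$ is constant.

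Define disjoint sets $W_d$ in the same way from the entries of $He^*$. The entries of $Hm^*$ are likewise odd integers. There are $p+1>8$ directions, so one of them has $V_d=W_d=\emptyset$, and hence $m\equiv m^*\pmod p$.

The entries of $Hm$ are integers of a common parity, and the weight of $f$ is $2p^2-p(Hm)_0$. So they are all even. It follows that $H(\bar e-\bar e^*)=(Hm-Hm^*)/p$ has odd integer entries.

Modulo $p$, the vector $m-c_d$ has support $V_d$ and agrees with $m$ there, while $H(m-c_d)$ has support $W_d$. In particular $V_d$ is empty if and only if $W_d$ is. Suppose that $V_d$ and $V_{d'}$ are nonempty for two different directions. Then $W_d$ and $W_{d'}$ are proper subsets of $V$. Since $H$ sends a vector with one nonzero entry to a vector with four, $|V_d|=|V_{d'}|=2$. As $H(m-c_d)$ has a zero entry, the two entries of $m$ on $V_d$ agree up to sign modulo $p$. Being odd and of modulus less than $p$, they agree up to sign as integers. The same holds on $V_{d'}$.

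Thus $m=k\alpha+k'\alpha'$ with $k,k'$ odd, where $H\alpha$ and $H\alpha'$ are roots with the disjoint supports $W_d$ and $W_{d'}$. Then $Hm$ has odd entries, a contradiction. So $V_d\cup W_d$ is nonempty for at most one direction, which we may take to be $d=(0,1)$.
\end{proof}

For the rest of this section $f$ has even weight, and we use the coordinates of Lemma~\ref{dir}. Define
\begin{equation}\label{rho}
\rho(x_1,a_2,t)=\sum_{x_2}D(x,t+a_2x_2)-e(x_1)=\sum_{a_1}D^*(a,t-a_1x_1)-e^*(a_2).
\end{equation}
The two expressions are equal. Indeed, multiplying them by $\zeta^t$ and summing over $t$ gives the two sides of \eqref{poisson} for $d=(0,1)$, and both have sum zero over $t$.

We regard $(x_1,a_2,t)$ as a uniform random point of $\F_p^3$, and write $\E[X;\mathcal A]$ for $\E[X1_{\mathcal A}]$. A \emph{row} is obtained by fixing $x_1$, a \emph{column} by fixing $a_2$, and a \emph{cell} by fixing both. Thus $\rho$ has mean zero on every cell.

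\begin{lem}\label{mom}
Fix a row, let $\psi\in\U$, and put $k=\ip\psi e$.
\begin{enumerate}[(1)]
\item If $k\ge1$, then $\ip\psi\rho\ge-k$ throughout the row.
\item For every $\psi'\in\mathbb R^4$,
\[
\E\left[\ip\psi\rho\ip{\psi'}\rho\mid x_1\right]=\frac1p\sum_{x_2,t}\ip\psi{D(x,t)}\ip{\psi'}{D(x,t)}-\frac kp\ip{\psi'}e .
\]
\item $\E[\ip\psi\rho^2\mid x_1]\ge|k|-k^2/p$, with equality if $|k|=1$.
\item If $k=1$, then $\E[\ip\psi\rho\ip e\rho\mid x_1]\ge2-4/p$.
\end{enumerate}
The same statements hold for columns, with $e^*,D^*$ in place of $e,D$.
\end{lem}
\begin{proof}
At each $x$ in the row, the numbers $\ip\psi\alpha$ and $\ip\psi\beta$ lie in $\{0,\pm1\}$ and sum to $k$. If $k\ge1$ they are nonnegative, which gives (1). The random variables $t+a_2x_2$, for $x_2\in\F_p$, are uniform and pairwise independent, which gives (2). For (3), note that $\sum_t\ip\psi{D(x,t)}^2\ge|k|$, with equality if $|k|=1$. For (4), note that $\sum_t\ip\psi{D(x,t)}\ip e{D(x,t)}$ equals $2$ if $t_1\ne t_2$ and $4$ if $t_1=t_2$. For columns, use the second expression in \eqref{rho}.
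\end{proof}

If $\psi\in\U_1$, then $|\ip\psi{e^*}|=1$ in every column. Applying Lemma~\ref{mom}(3) to columns and then to rows gives $\E\ip\psi\rho^2=1-1/p$ and $\E|\ip\psi e|\le1+3/p$. Hence $|\ip\psi{\bar e-\bar e^*}|<3$, and the odd entries of $H(\bar e-\bar e^*)$ are all $\pm1$. We conclude that
\[
\phi:=\tfrac12(\bar e-\bar e^*)\in\U_0\cup\U_2 .
\]
We shall work with the integer-valued random variables
\begin{equation}\label{AB}
z=\ip\phi\rho,\qquad A=\ip\phi{e(x_1)},\qquad B=-\ip\phi{e^*(a_2)},\qquad\text{for which}\quad \E A+\E B=2 .
\end{equation}

\section{The upper bound on the size of the codebooks}

In this section we bound $M(2p)$. Two lemmas come first, in which $f$ is a bent function of even weight and the notation of Section 3 is kept. The first excludes $\phi\in\U_0$; its use of power sums follows the method of R\'edei and of Lov\'asz and Schrijver \cite{LS}. The second forces a correlation between the four coordinates of $F$, which cannot occur for many pairs in a large bent family.

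\begin{lem}\label{caseA}
If $p$ is sufficiently large, then $\phi\in\U_2$.
\end{lem}
\begin{proof}
Suppose that $\phi\in\U_0$. Then $A=\pm1$ in every row, so $\E z^2=1-1/p$. We reach a contradiction in three steps.

(1) \emph{We have $A=1$ and $B\ge0$ everywhere.} In a given column put
\[
b(a_1,t)=-\ip\phi{D^*(a,t)},\qquad \kappa=\frac12\sum_{a_1,t}b(a_1,t)\bigl(b(a_1,t)-1\bigr).
\]
Then $\sum b=pB$, and $\kappa$ is at least the sum of the negative parts of $b$. Lemma~\ref{mom}(2) gives
\begin{equation}\label{col}
\E[z^2\mid a_2]=B+(2\kappa-B^2)/p .
\end{equation}
By \eqref{AB}, $\sum_{a_2}B=p+2\#\{x_1:A=-1\}$. Summing \eqref{col} over the columns therefore yields
\[
(p-1)\,\#\{x_1:A=-1\}+\sum_{a_2}\left(\kappa-\tfrac12B(B-1)\right)=0 .
\]
Let $n_i$ be the number of columns with $B=i$. A column contributes at least $-1$ to the last sum if $B=2$, and at least $0$ if $B\in\{0,1\}$. It contributes at least $p-1$ if $B<0$, because then $\kappa\ge p|B|$. Also $n_2(2-4/p)\le p-1$ by \eqref{col}, so $n_2<p-1$. This proves the claim, and shows that
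\[
\sum_{a_2}\kappa=n_2=n_0,\qquad n_1=p-2n_2\ge1 .
\]

(2) \emph{We have $B=1$ everywhere.} Since $A=1$, there is a function $g:\F_p^2\to\F_p$ with
\[
1+z=\#\{x_2:g(x_1,x_2)-a_2x_2=t\}.
\]
Put $P_j(x_1,a_2)=\sum_tz(x_1,a_2,t)t^j\in\F_p$. Then $P_0=0$. For $1\le j\le p-2$ we have $P_j=\sum_{x_2}(g(x)-a_2x_2)^j$, which is a polynomial in $a_2$ of degree less than $j$. Call a column \emph{good} if $P_j$ vanishes on it for all $j<(p-1)/2$.

In a column with $B=1$ there is a function $g^*:\F_p\to\F_p$ with
\[
1-z=\#\{a_1:g^*(a_1)+a_1x_1=t\}.
\]
This count is at most $2$, so $g^*$ is quadratic by Lemma~\ref{segre}. Hence $P_j=-\sum_{a_1}(g^*(a_1)+a_1x_1)^j=0$ for $2j<p-1$, and the column is good. A column with $B=\kappa=0$ has $z=0$ and is also good.

Suppose that at least $J$ columns are good, where $1\le J<(p-1)/2$. Then $P_j$ vanishes identically for $j\le J$. A column with $B=0$ and $\kappa>0$ contains, by \eqref{col}, a cell with $0<\sum_t|z|\le2\kappa<p$. Lemma~\ref{vdm} gives $2\kappa\ge J+2$. So the number of good columns is at least
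\[
n_1+n_0-\frac{2n_2}{J+2}\ge\frac p2\cdot\frac J{J+2}.
\]
Taking $J=1$ gives at least $p/6$ good columns. For large $p$ we may then take $J=8$, which gives at least $2p/5$. Thus $P_j$ vanishes identically for $j\le2p/5$.

Now consider a cell with $B=2$. There $1+z\in\{0,1,2,3\}$ by Lemma~\ref{mom}(1). Lemma~\ref{vdm}, applied to $1+z$, shows that $z=-1$ for at most $3p/5$ values of $t$. Since $z^2\le2z+3\cdot1_{z=-1}$, the mean of $z^2$ on the cell is at most $9/5$. This holds for all cells of the column, which contradicts \eqref{col} when $p>20$. Hence $n_2=n_0=0$.

(3) \emph{The contradiction.} We now have $|z|\le1$, so Lemma~\ref{segre} applies in every row as well. Fix a row, and write $g(x_1,x_2)=\lambda x_2^2+\lambda'x_2+\lambda''$ with $\lambda\ne0$. For $(x_2,t)\in\F_p^2$,
\[
z(x_1,a_2,t-a_2x_2)=\chi(q_{x_2,t}(a_2)),\qquad q_{x_2,t}(c)=(c-\lambda')^2-4\lambda(\lambda''-t+cx_2).
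\]
These monic quadratics are distinct. Put $h=e^*-\bar e^*$, a bounded function of $a_2$ with mean zero. By \eqref{rho} and $\sum_tz=0$,
\begin{equation}\label{charsum}
\sum_{a_2,t}z\ip h\rho=\sum_{x_2,t}\Bigl\langle D(x,t),\ \sum_ch(c)\chi(q_{x_2,t}(c))\Bigr\rangle .
\end{equation}
At most $2p$ pairs $(x_2,t)$ have $D(x,t)\ne0$, and we consider only these. If $q_{x_2,t}$ is a square, the inner sum is $O(1)$. For the other pairs, Lemma~\ref{weil} shows that the Gram matrix of the vectors $(\chi(q_{x_2,t}(c)))_c$ has operator norm at most $p+6p^{3/2}$. The squared norms of their inner sums therefore total $O(p^{5/2})$. By the Cauchy--Schwarz inequality, \eqref{charsum} is $O(p^{7/4})$.

Thus $\E[z\ip{e^*-\bar e^*}\rho]=O(p^{-1/4})$. The same argument in the columns, using $g^*$, gives $\E[z\ip{e-\bar e}\rho]=O(p^{-1/4})$. Since $\bar e-\bar e^*=2\phi$,
\[
\E[z\ip{e-e^*}\rho]=2\E z^2+O(p^{-1/4})=2+O(p^{-1/4}).
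\]
But Lemma~\ref{mom}(4), with $\psi=\phi$ in the rows and $\psi=-\phi$ in the columns, shows that the left side is at least $4-8/p$.
\end{proof}

Let $\gamma(f)$ be the proportion of $x\in\F_p^2$ for which $\sum_vf(v,x)$ is even, that is, for which $e(x)\in2\U_1$.

\begin{lem}\label{caseB}
If $p$ is sufficiently large and $\gamma(f)\ge1/3$, then $\E z^2>1+1/91$.
\end{lem}
\begin{proof}
Let $\delta=1/90$. It suffices to derive a contradiction from $\E z^2\le1+\delta-4/p$. By Lemma~\ref{caseA}, $\phi\in\U_2$. So $|A|=1$ exactly when $e\in2\U_1$, and $|B|=1$ exactly when $e^*\in2\U_0$. Put
\begin{gather*}
\mu=\Pp(A=1),\quad \mu_0=\Pp(A\le0),\quad \nu=\Pp(B=1),\quad \nu_0=\Pp(B\le0),\quad\sigma=\mu+\nu,\\
Z_1=\E[z^2;A\le0],\qquad Z_2=\E[z^2;B\le0].
\end{gather*}
The positive parts of $A$ and $B$ have means $2-\mu-2\mu_0$ and $2-\nu-2\nu_0$. By Lemma~\ref{mom}(3), these means are at most $1+\delta-Z_1$ and $1+\delta-Z_2$ respectively. By \eqref{AB}, their sum is at least $2+\Pp(A=-1)$. Consequently
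\begin{gather}
2\mu_0\ge1-\mu-\delta,\qquad2\nu_0\ge1-\nu-\delta,\qquad\mu_0+\nu_0\le1-\sigma/2,\label{est1}\\
Z_1+Z_2+\Pp(A=-1)\le2\delta.\label{est2}
\end{gather}
In particular $\sigma\ge\mu\ge\gamma(f)-2\delta>0.3$.

Let $s=\frac12\ip e\rho$ and $s^*=\frac12\ip{e^*}\rho$, and consider
\[
R=\E[zs;A=1]+\E[-zs^*;B=1].
\]
Lemma~\ref{mom}(4) gives $R\ge\sigma-4/p$. For an upper bound, note that $A=2$ means $e=2\phi$, and $B=2$ means $e^*=-2\phi$. So $\ip e{e^*}=-2$ if $(A,B)$ is $(1,2)$ or $(2,1)$. If $A=B=1$, then $\ip e{e^*}=\pm2$. The cells contributing to $R$ therefore fall into three cases.

(1) $A,B\ge1$ and $\ip e{e^*}=-2$. Lemma~\ref{mom}(1), applied to $-e/2$ in the column and to $-e^*/2$ in the row, gives $s\le1$ and $s^*\le1$. If $A=1$, then $(1+z)(1-s)\ge0$, so $zs$ has mean at most $1$ on the cell. If $B=1$, then $(1-z)(1-s^*)\ge0$, so $-zs^*$ has mean at most $1$.

(2) $A=B=1$ and $\ip e{e^*}=2$. Here $e-e^*$ has length $2$ and inner product $2$ with $\phi$, so it equals $2\phi$. The two terms together give $zs-zs^*=z^2\le1$. Let $\theta$ be the probability of this case.

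(3) $A=1$ and $B\le0$, or $A\le0$ and $B=1$. In a row with $A=1$, the vector $e/2-\phi$ lies in $\U$ and has inner product $1$ with $e$. So $\E[(s-z)^2\mid x_1]\le1$. Writing $zs=z^2+z(s-z)$, we obtain
\[
\E[zs;A=1,B\le0]\le Z_2+\sqrt{Z_2\mu}.
\]
Using $e^*/2+\phi$ in the same way gives $\E[-zs^*;A\le0,B=1]\le Z_1+\sqrt{Z_1\nu}$. By \eqref{est2}, the total is at most $2\delta+\sqrt{2\delta\sigma}$.

The three cases give $R\le\mu(1-\nu_0)+\nu(1-\mu_0)-\theta+2\delta+\sqrt{2\delta\sigma}$. Hence
\begin{equation}\label{key}
\mu\nu_0+\nu\mu_0+\theta\le2\delta+\sqrt{2\delta\sigma}+4/p .
\end{equation}

Next we bound $\theta$ from below. Let $\Pi$ be the orthogonal projection onto $\phi^\perp$, and put $Y=\E[\Pi e;A=1]$ and $Y^*=\E[\Pi e^*;B=1]$. When $A=B=1$, the product $\ip{\Pi e}{\Pi e^*}=\ip e{e^*}+1$ is $3$ in case (2) and $-1$ otherwise. Rows and columns are independent, so $\ip Y{Y^*}=4\theta-\mu\nu$. Moreover $\Pi\bar e=\Pi\bar e^*$, while $\Pi e=0$ if $A=2$ and $\Pi e^*=0$ if $B=2$. Therefore $|Y-Y^*|\le2(\mu_0+\nu_0)\le2-\sigma$. Since $\ip Y{Y^*}\ge-\frac14|Y-Y^*|^2$,
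\[
\theta\ge\max\left\{0,\ \tfrac14\left(\mu\nu-(1-\sigma/2)^2\right)\right\}.
\]
By \eqref{est1}, $\mu\nu_0+\nu\mu_0\ge\frac12\sigma(1-\delta)-\mu\nu$. Insert both bounds in \eqref{key} and use $\mu\nu\le\sigma^2/4$ to get
\[
\frac\sigma2-\frac{\sigma^2}4+\max\left\{0,\frac{\sigma-1}4\right\}\le\frac{\sigma\delta}2+2\delta+\sqrt{2\delta\sigma}+\frac4p .
\]
For $0.3\le\sigma\le1$, the left side is at least $0.23\sqrt\sigma$ and the right side is at most $0.2\sqrt\sigma+4/p$. For $1\le\sigma\le2$, the left side is at least $0.25$ and the right side is at most $0.245+4/p$. Both are impossible for large $p$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
For every sufficiently large prime $p$, a set of functions $\Z_{2p}^2\to\Z_{2p}$ with generalised bent pairwise differences has fewer than $3\cdot10^5$ members.
\end{thm}
\begin{proof}
For any function $f$ and any $r\in\F_p^*$, let $F^{(r)}$ be the image of $F$ under $\zeta\mapsto\zeta^r$. Define a $4\times4$ matrix $S(f)$ by
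\[
S(f)_{v,v'}=\frac1{p^2(p-1)}\sum_{r\ne0}\sum_xF_v^{(r)}(x)\overline{F_{v'}^{(r)}(x)} .
\]
It is real and symmetric, with unit diagonal. Neither $S(f)$ nor $\gamma(f)$ is affected by a linear change of $x$. If $f$ is bent, Parseval's identity shows that $HS(f)H$ also has unit diagonal. This says that $\sum_vS(f)_{v,v+u}=0$ for $u\ne0$, or
\begin{equation}\label{anti}
S(f)_{v,v+u}=-S(f)_{0,u}\qquad(u\ne0,\ v\notin\{0,u\}).
\end{equation}

Suppose that $f$ is bent of even weight and $\gamma(f)\ge1/3$. The identity $\sum_{r\ne0}|\sum_tc_t\zeta^{rt}|^2=p\sum_tc_t^2-(\sum_tc_t)^2$ and Lemma~\ref{mom}(2) give $\phi^TS(f)\phi=\frac p{p-1}\E z^2$. The entries of $\phi$ are $\pm\frac12$, so \eqref{anti} gives $\phi^TS(f)\phi\le1+\sum_{u\ne0}|S(f)_{0,u}|$. By Lemma~\ref{caseB},
\begin{equation}\label{big}
\sum_{u\ne0}|S(f)_{0,u}|>1/91 .
\end{equation}

Now let $f_1,\dots,f_n$ be distinct members of a bent family whose weights have the same parity. All their differences have even weight. For fixed $v,v'$, the matrix $(S(f_i-f_j)_{v,v'})_{i,j}$ is a Gram matrix of unit vectors, namely of the functions
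\[
(r,x)\mapsto F^{(r)}_{i,v}(x)\overline{F^{(r)}_{i,v'}(x)}
\]
under the averaged inner product. For $u\ne0$, let $T_u$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $S(f_i-f_j)_{0,u}$. By \eqref{anti}, both $I+T_u$ and $I-T_u$ are such Gram matrices. So the eigenvalues of $T_u$ lie in $[-1,1]$, and $\sum_{i,j}T_u(i,j)^2\le n$. It follows that
\[
\sum_{i\ne j}\Bigl(\sum_{u\ne0}|T_u(i,j)|\Bigr)^2\le9n .
\]
By \eqref{big}, at most $9\cdot91^2n$ ordered pairs $i\ne j$ have $\gamma(f_i-f_j)\ge1/3$.

For each $x$, two of any three functions have the same parity of $\sum_vf_i(v,x)$. Hence the pairs with $\gamma(f_i-f_j)<1/3$ form a triangle-free graph. By Mantel's theorem there are at most $n^2/2$ such ordered pairs. Thus $n(n-1)\le n^2/2+9\cdot91^2n$, which gives $n\le149060$. There are two parities, so the family has at most $298120$ members.
\end{proof}

The consequence for the Welch bound is as follows.

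\begin{thm}\label{welch}
There are absolute constants $C$ and $c>0$ such that, for every prime $p$ and every bent family $\cB$ of functions $\Z_{2p}^2\to\Z_{2p}$, the codebook $\cC(\cB)$ satisfies $N\le CK$ and $I_{\max}/I_W\ge1+c$.
\end{thm}
\begin{proof}
Each $M(Q)$ is finite, so Theorem~\ref{main} shows that $M(2p)$ is bounded over all primes. It remains to note that $N=(|\cB|+1)K$ and
\[
\left(\frac{I_{\max}}{I_W}\right)^2=\frac{N-1}{N-K}=1+\frac{1-Q^{-2}}{|\cB|}.\qedhere
\]
\end{proof}

\section{The constructions for other moduli}

In this section we record that the size $p_{\min}$ can be exceeded outside two residue classes modulo $12$. The ingredients are known: quadratic forms \cite{WF}, complete mappings \cite{Paige}, and a function on $V\times\Z_3$ corresponding to the $(12,3,12,4)$ relative difference sets of Davis, Jedwab and Mowbray \cite{DJM}.

\begin{thm}\label{other}
If $Q>1$ is odd, then $M(Q)\ge p_{\min}^2$. If $4\mid Q$ or $6\mid Q$, then $M(Q)\ge3$.
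\end{thm}
\begin{proof}
(1) Let $Q$ be odd. For each prime $\ell\mid Q$, the maps $X\mapsto\mathrm{Tr}(cX^2)$, $c\in\F_{\ell^2}$, are $\ell^2$ binary quadratic forms over $\F_\ell$ with nondegenerate differences. The Chinese remainder theorem gives $p_{\min}^2$ forms over $\Z_Q$ whose differences have unit discriminant and are therefore bent.

(2) Let $4\mid Q$. The group $\Z_Q^2$ has a subgroup $L\cong\Z_2\times\Z_{Q/2}$ of order and index $Q$. The group $L'=\mathrm{Hom}(L,\Z_Q)\cong L$ has a noncyclic Sylow $2$-subgroup. By Paige's theorem \cite{Paige}, every such finite abelian group has a permutation $\pi_0$ for which $\pi_0-\mathrm{id}$ is also a permutation. Index coset representatives $r_\lambda$ of $L$ by $\lambda\in L'$. For a permutation $\pi$ of $L'$, put $f_\pi(r_\lambda+l)=\pi(\lambda)(l)$ for $l\in L$. Exactly one coset contributes to each Fourier sum of $f_\pi$, so $f_\pi$ is bent. Hence $\{0,f_{\mathrm{id}},f_{\pi_0}\}$ is a bent family.

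(3) Let $Q=6n$ with $n$ odd. Let $\eta$ be a primitive $3n$-th root of unity and $\omega=\eta^n$. Label the nonzero elements of $V$ as $u_j$, $j\in\Z_3$. Put $\Phi(v,j)=\omega^{j^2}$ if $v\in\{0,u_j\}$, and $\Phi(v,j)=\omega^{j^2+1}$ otherwise. The sum $\sum_v(-1)^{v\cdot w}\Phi(v,j)$ equals $2(1+\omega)\omega^{j^2}$ if $w=0$, and $2(1-\omega)\omega^{j^2}1_{w\cdot u_j=0}$ if $w\ne0$. So all Fourier sums of $\Phi$ have modulus $2\sqrt3$. On $\Z_Q^2\cong V\times\Z_{3n}^2$ define $f$ by
\[
\xi^{f(v,\,r+nj,\,x)}=\Phi(v,j)\,\omega^{x^2}\eta^{rx}\qquad(0\le r<n,\ j\in\Z_3,\ x\in\Z_{3n}).
\]
In any Fourier sum of $f$, the sum over $x$ vanishes for all $r$ but one, for which it has modulus $n\sqrt3$. The whole sum thus has modulus $6n$, and $f$ is bent. The function $\xi^{2f}$ is the image of $\xi^f$ under the automorphism $\eta\mapsto\eta^2$, so $2f$ is bent too. Hence $\{0,f,2f\}$ is a bent family.
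\end{proof}

\section{Concluding remarks}

For $Q=2p$ with $p$ prime, no bent family improves the $3Q^2$ codewords of \cite{WYWZ} by more than an absolute constant factor, although other codebooks with the same length, alphabet and maximum correlation have unbounded redundancy. The bound concerns exactly bent differences, that is, $I_{\max}=1/Q$. It says nothing about slightly larger correlation.

We have not tried to optimise the constant in Theorem~\ref{main}. We conjecture that for large $p$ every bent function $\Z_{2p}^2\to\Z_{2p}$ has odd weight, which would give $M(2p)=2$. Theorem~\ref{sym} confirms this for symmetric functions, and Theorem~\ref{other} shows that $p=3$ must be excluded.

\end{document}
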